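\documentclass[11pt]{article}
\usepackage{amssymb,amsmath}
\usepackage[margin=1in]{geometry}

\newtheorem{condition}{Condition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\Sig}{\mathbf{\Sigma}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\mh}{\widehat{m}}

\title{A Kullback--Leibler triangle inequality and sharp bounds\\ for Bayesian model selection in misspecified models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The log-ratio of the true density to a marginal likelihood has mean $K$, the Kullback--Leibler divergence of the model's marginal distribution from the truth. We bound its fluctuations without reference to the sample size, the dimensionality or the form of the prior. Suppose that the responses are independent under the truth and under each working distribution, and that every working density of a single response is at least $1/\kappa$ times the true one, with $\kappa\ge2$. Then the log-ratio has variance at most $2\kappa K$ and Bernstein tails, and the square root of the divergence obeys a triangle inequality with factor $\kappa^{1/2}$. The same holds for Poisson responses whose working means are at least $1/\kappa$ times the true means. It also holds for linear working models and Gaussian responses, where $\kappa$ is the larger of one and the top eigenvalue of the covariance contrast matrix. The factor is best possible in all three settings. In these settings, selecting among $M$ models by marginal likelihood has regret at most $\{2+o(1)\}(\kappa K\log M)^{1/2}$ when the best divergence is at most $K$, $\kappa$ is fixed and $1\ll\log M\ll K$. For least favourable lists of linear, logistic or Poisson models, no selection rule has a smaller constant.
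\end{abstract}

\section{Introduction}\label{sec1}
Consider responses $Y_1,\cdots,Y_n$ observed at fixed values of some covariates, together with a list of competing working models, each equipped with a prior distribution. None of the models needs to be correct, and each may have more parameters than there are observations. The Bayesian principle of model selection ranks the models by their marginal likelihoods. Lv and Liu (2014, Proposition 1) pointed out what this ranking aims at under misspecification. Up to a term shared by all models, the negative log-marginal likelihood is unbiased for the Kullback--Leibler (KL) divergence of the marginal distribution of the responses from their true distribution. Only one realization of this estimate is available, so its usefulness depends on how far it strays from its mean.

The usual way to study the marginal likelihood is to expand it. Schwarz (1978) and Clarke and Barron (1990) did so in regular, correctly specified models. Lv and Liu (2014) treated misspecified generalized linear models (GLMs) of fixed dimensionality and brought out the role of the covariance contrast matrix. They left open the extension to high dimensions and general models, and the optimality of the resulting criteria. Bhattacharya and Pati (2020) and Demirkaya et al.\ (2022) allowed the dimensionality to grow within the range of the Laplace approximation. For nonparametric models, Ghosal, Lember and van der Vaart (2008) and Yang and Pati (2017) obtained results on Bayesian model selection under conditions on prior mass and model complexity, and Chatterjee, Maitra and Bhattacharya (2017) described log-Bayes factors on the scale $n$. General tools such as the bounded differences inequality avoid conditions on the prior, but give fluctuations of order $n^{1/2}$. This often exceeds the divergences that are to be compared.

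In this paper we show that the fluctuations are controlled by the divergence itself. Let $G$ be the true distribution, $\nu$ the marginal distribution under a working model, and $I$ the KL divergence. Assume that the responses are independent under $G$ and under each working distribution, and that each working density of a single response is at least $1/\kappa$ times the true one, with $\kappa\ge2$. We prove that, whatever the prior,
\begin{equation}\label{intro}
\left|I(Q;\nu)^{1/2}-I(G;\nu)^{1/2}\right|\le\{\kappa\,I(Q;G)\}^{1/2}
\end{equation}
for every distribution $Q$ with $I(Q;G)<\infty$. Inequality (\ref{intro}) is equivalent to an exponential moment bound for the log-marginal likelihood, with variance factor $2\kappa I(G;\nu)$. We obtain the same conclusion for Gaussian and Poisson responses, where $\kappa$ bounds the ratio of true to working variances. In these three settings we deduce finite-sample bounds on the error probability of a Bayes factor and on the regret of the Bayesian principle. We also construct least favourable models. They show that the factor $\kappa$ in (\ref{intro}) cannot be lowered, and that the regret bound has the exact minimax constant when the number $M$ of models diverges and $\log M$ is small relative to the best divergence.

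The closest earlier result that we know of is Gaussian. Following Paouris and Valettas (2018), Chen (2023) proved that $\lambda^{-1}\log Ee^{\lambda F}$ is convex in $\lambda$ when $F$ is a convex function of a standard Gaussian vector, and asked about other random vectors. His theorem implies our Gaussian exponential moment bound in the case $\kappa=1$. It has been applied to partition functions with Gaussian disorder by Schertzer (2026) and Cosco, Nakajima and Zeitouni (2026). Our main argument uses the mixture structure of $\nu$ in place of convexity, and works on arbitrary sample spaces. Our lower bound on the working densities is also related to reverse hypercontractivity (Mossel, Oleszkiewicz and Sen, 2013). That theory compares a smoothed function with the function before smoothing, whereas we compare different moments of the smoothed function itself.

Section \ref{sec2} sets out the framework, and Section \ref{sec3} states the main results. Section \ref{sec4} gives the conditions in full, along with a monotonicity property of R\'enyi divergences on which the upper bounds rest. Examples are in Section \ref{sec5} and limitations in Section \ref{sec6}. The proofs are in the Appendix.

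\section{Model misspecification and the Bayesian principle}\label{sec2}

\subsection{Marginal likelihoods}\label{sec2.1}
Let $\bY=(Y_1,\cdots,Y_n)^T$ have true distribution $G$ with density $g$. Probabilities and expectations without a subscript refer to $G$. We write $I(Q;P)=\int\log(dQ/dP)\,dQ$, and use the same notation for densities. A candidate model consists of a measurable parameter space, a prior probability distribution $\pi$ on it, and jointly measurable working densities $f_i(y,\beta)$. Its marginal density is
\[
\nu(\by)=\int\prod_{i=1}^nf_i(y_i,\beta)\,\pi(d\beta).
\]
In a GLM with deterministic design, $f_i(y,\beta)=\exp\{y\bx_i^T\beta-b(\bx_i^T\beta)\}$ relative to a fixed measure.

We measure all candidates against one reference density $p$, and put
\[
L=\log\frac{p(\bY)}{\nu(\bY)},\qquad K=EL.
\]
The basic choice is $p=g$, for which $K=I(g;\nu)$. Other choices remove a part of the misspecification that is common to all candidates, since $K=I(g;\nu)-I(g;p)$ whenever the last term is finite. The reference enters only the analysis. Under each of our conditions $Ee^{-L}\le1$, so that $K\ge0$.

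\subsection{The Bayesian principle and its regret}\label{sec2.2}
Take $M$ candidates with prior probabilities $\alpha_m>0$, and attach the subscript $m$ to $\nu$, $L$ and $K$. The Bayesian principle selects
\begin{equation}\label{bayes}
\mh\in\arg\max_{1\le m\le M}\ \alpha_m\nu_m(\bY).
\end{equation}
Let $K_*=\min_mK_m$. We call $EK_{\mh}-K_*$ the regret of a selection rule $\mh$. It does not depend on $p$. The target has a predictive meaning: by the chain rule, $I(g;\nu_m)$ is the total KL risk of predicting each response from the preceding ones with the posterior predictive distribution of model $m$.

\section{Sharp bounds for the Bayesian principle in misspecified models}\label{sec3}
The results hold under any one of three conditions, stated fully in Section \ref{sec4.1}. Condition \ref{c1} asks for independent responses with $f_i\ge p_i/\kappa$ and $E(f_i/p_i)\le1$, where $p=\prod_ip_i$ and $\kappa\ge2$. Condition \ref{c2} concerns Gaussian responses and linear working models, with $\kappa\ge1$ an upper bound on the eigenvalues of the covariance contrast matrix. Condition \ref{c3} concerns independent Poisson responses with working means at least $1/\kappa$ times the true means, where $\kappa\ge2$. We read $1/(\kappa-1)$ as $\infty$ when $\kappa=1$.

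\subsection{Fluctuations of the log-marginal likelihood}\label{sec3.1}

\begin{theorem}\label{t1}
Under any one of Conditions \ref{c1}--\ref{c3}, $K$ is finite and
\begin{equation}\label{mgf}
\log Ee^{t(L-K)}\le\frac{\kappa Kt^2}{1-(\kappa-1)t},\qquad-1<t<\frac1{\kappa-1}.
\end{equation}
In particular $\var(L)\le2\kappa K$, and for $x>0$ each of the events
\[
\left\{L>K+2(\kappa Kx)^{1/2}+(\kappa-1)x\right\},\qquad\left\{L<K-2(\kappa Kx)^{1/2}-x\right\}
\]
has probability at most $e^{-x}$.
\end{theorem}

The parameter need not be identifiable and the posterior need not concentrate. The next theorem is the dual form of (\ref{mgf}). For a distribution $Q$ of $\bY$ with $I(Q;G)<\infty$, define
\[
K(Q)=I(Q;G)+E_QL.
\]
Then $K(G)=K$, and $K(Q)\ge0$ by Jensen's inequality. When $p=g$, we have $K(Q)=I(Q;\nu)$.

\begin{theorem}\label{t2}
Under any one of Conditions \ref{c1}--\ref{c3}, every $Q$ with $I(Q;G)<\infty$ satisfies
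\begin{equation}\label{tri}
\left|K(Q)^{1/2}-K^{1/2}\right|\le\{\kappa\,I(Q;G)\}^{1/2}.
\end{equation}
\end{theorem}

The responses may be arbitrarily dependent under $Q$. We can therefore take $Q$ to be $G$ conditioned on the outcome of a selection, which is how the next theorem is proved.

\subsection{Bayes factors and regret}\label{sec3.2}

\begin{theorem}\label{t3}
Assume that all candidates satisfy one of Conditions \ref{c1}--\ref{c3}, with the same $p$ and $\kappa$.
\begin{itemize}
\item[a)] If $K_1\le K_2$, then
\[
P\{\nu_2(\bY)\ge\nu_1(\bY)\}\le\exp\left\{-\frac{(K_2^{1/2}-K_1^{1/2})^2}{4\kappa}\right\}.
\]
\item[b)] The rule (\ref{bayes}) satisfies
\[
(EK_{\mh})^{1/2}\le\min_m\{K_m+\log(1/\alpha_m)\}^{1/2}+(\kappa\log M)^{1/2}.
\]
For equal prior probabilities this reads
\begin{equation}\label{regret}
EK_{\mh}-K_*\le2\{\kappa(K_*+\log M)\log M\}^{1/2}+(\kappa+1)\log M.
\end{equation}
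\end{itemize}
\end{theorem}

By part a), for bounded $\kappa$ the Bayes factor finds the model with the smaller divergence with probability tending to one as soon as $K_2^{1/2}-K_1^{1/2}\to\infty$. The models need not be nested. Under Condition \ref{c2} the constant $4\kappa$ is exact, as one sees from $G=N(0,\kappa)$, $\nu_1=N(0,1)$ and $\nu_2=N(2a,1)$ with $a\to\infty$.

\subsection{Minimax optimality}\label{sec3.3}

\begin{theorem}\label{t4}
Fix $\kappa$ and one of the following classes, with $p=g$: logistic regression under Condition \ref{c1} with $\kappa\ge2$, linear regression under Condition \ref{c2} with $\kappa\ge1$, or Poisson regression under Condition \ref{c3} with $\kappa\ge2$.
\begin{itemize}
\item[a)] If $\kappa$ is replaced in (\ref{tri}) by a smaller number, the inequality fails for some member of the class and some $Q$.
\item[b)] For $\bar K\ge5\kappa$ and all large $M$, there are a sample size, a design, $M$ candidate models and $M$ true distributions in the class with the following properties. Under each of the true distributions $K_*\le\bar K$. Every selection rule, randomized or not, has regret at least
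\[
\{2-o(1)\}(\kappa\bar K\log M)^{1/2}
\]
under at least one of them, where $o(1)\to0$ as $M\to\infty$, uniformly in $\bar K$.
\end{itemize}
\end{theorem}

Let $M\to\infty$ and $\bar K/\log M\to\infty$ with $\kappa$ fixed. By (\ref{regret}) and Theorem \ref{t4}, the minimax regret over true distributions with $K_*\le\bar K$, for the least favourable list of $M$ candidates, is
\[
\{2+o(1)\}(\kappa\bar K\log M)^{1/2}
\]
in each of the three classes. The Bayesian principle with equal prior probabilities attains this value, although it uses neither $\kappa$ nor $\bar K$.

\section{Technical conditions and results}\label{sec4}

\subsection{Technical conditions}\label{sec4.1}

\begin{condition}\label{c1}
The $Y_i$ are independent, with values in arbitrary measurable spaces. The reference is $p(\by)=\prod_ip_i(y_i)$ with $p_i>0$, and $\kappa\ge2$. For all $i$, $\beta$ and $y$,
\[
f_i(y,\beta)\ge\kappa^{-1}p_i(y)\qquad\text{and}\qquad E\{f_i(Y_i,\beta)/p_i(Y_i)\}\le1.
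\]
\end{condition}

\begin{condition}\label{c2}
The vector $\bY$ is Gaussian with arbitrary mean and positive definite covariance matrix $\Sig$. The working distributions are $N(\bX\beta,\tau^2I_n)$, where $\tau>0$ is fixed and $\bX$ is $n\times d$ of rank $d\le n$. With
\[
\bA=\tau^2\bX^T\bX,\qquad\bB=\bX^T\Sig\bX,\qquad\bH=\bA^{-1}\bB,
\]
we have $\kappa\ge\max\{1,\lambda_{\max}(\bH)\}$. Under $p$, the sufficient statistic $\bT=\bX^T\bY$ has its true distribution, and $\bY$ given $\bT$ has its working conditional distribution.
\end{condition}

\begin{condition}\label{c3}
The $Y_i$ are independent Poisson variables with means $\mu_i>0$, and $p=g$. The working distributions are Poisson with means $\lambda_i(\beta)\ge\mu_i/\kappa$ for all $i$ and $\beta$, and $\kappa\ge2$.
\end{condition}

In Condition \ref{c1}, each sample space may be reduced to a set of true probability one, and the parameter space to a set of prior probability one. The second inequality is automatic when $p=g$. The first is imposed on one observation at a time, so the joint ratio $p/\nu$ can be as large as $\kappa^n$. There is no upper bound on $f_i/p_i$.

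In Condition \ref{c2}, the columns of $\bX$ span the mean vectors of all candidates, and submodels correspond to priors supported on subspaces. With more covariates than observations one may take $\bX=I_n$, and then $p=g$. The matrix $\bH$ is the covariance contrast matrix of Lv and Liu (2014). Condition \ref{c3} says that $\var(Y_i)\le\kappa b''(\bx_i^T\beta)$, which bounds the same contrast for the saturated design. Condition 2 of Lv and Liu (2014) contains a local bound of this kind, which they compared with the coverage requirement of importance sampling.

\subsection{Monotonicity of R\'enyi divergences}\label{sec4.2}
For $\gamma>0$ define
\[
D_\gamma=\frac1{\gamma-1}\log Ee^{(\gamma-1)L}\quad(\gamma\ne1),\qquad D_1=K.
\]
When $p=g$, this is the R\'enyi divergence of order $\gamma$ of $\nu$ from $g$. It is always nondecreasing in $\gamma$ (van Erven and Harremo\"es, 2014). The following theorem limits its growth.

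\begin{theorem}\label{t5}
Under any one of Conditions \ref{c1}--\ref{c3}, the function
\[
\gamma\longmapsto\left(\frac\kappa\gamma-\kappa+1\right)D_\gamma
\]
is finite and nonincreasing on $0<\gamma<1+1/(\kappa-1)$.
\end{theorem}

For example, $K\le(\kappa+1)D_{1/2}$. The familiar comparison of KL and Hellinger distances for bounded density ratios (Yang and Barron, 1998), applied to the joint distributions under Condition \ref{c1}, involves a factor of order $n\log\kappa$.

\section{Examples}\label{sec5}

\subsection{Linear models}\label{sec5.1}
Assume Condition \ref{c2}, and let $f_0$ be the working density closest to $g$ in KL divergence. Under $f_0$ the statistic $\bT$ has the correct mean and covariance matrix $\bA$. By sufficiency, $E\log(p/f_0)$ is the KL divergence of $N(0,\bA)$ from $N(0,\bB)$. Hence
\[
K=\{I(g;\nu)-I(g;f_0)\}+\tfrac12\{\tr(\bH)-\log|\bH|-d\}.
\]
The approximation error shared by all candidates has dropped out. The second term is, up to a factor of two, the population version for the full design of the misspecification penalty in the criterion $\mathrm{GBIC}_p$ of Lv and Liu (2014). Here it enters the bound on the sampling error of the log-marginal likelihood, for every prior.

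A prior on the error variance supported in $[\tau^2,\infty)$ is also covered, by taking $\bX=I_n$ and absorbing the excess variance into the prior on the mean.

\subsection{Nonlinear models}\label{sec5.2}
For independent categorical responses, Condition \ref{c1} holds with $p=g$ for every true distribution, provided that all working probabilities are at least $1/\kappa$. Logistic regression with $|\bx_i^T\beta|\le c$ on the support of the prior thus has $\kappa=1+e^c$. The linear predictor can be replaced by any regression function with the same bound.

More generally, consider a GLM with independent bounded responses and with linear predictors in a compact interval $\Theta$ on which $b$ is continuous. Suppose that $|y\theta-b(\theta)|\le c$ over these ranges. Let $p_i$ maximize $E\log p_i(Y_i)$ among the mixtures of the densities $e^{y\theta-b(\theta)}$, $\theta\in\Theta$. A maximizer exists by weak compactness. Differentiating along the segment from $p_i$ to $f_i(\cdot,\beta)$ gives $E(f_i/p_i)\le1$. So Condition \ref{c1} holds with $\kappa=\max(2,e^{2c})$, even if the response distribution is misspecified as well as its mean.

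\subsection{Partition functions}\label{sec5.3}
Let $\omega_1,\cdots,\omega_n$ be independent, and let $Z=\int\prod_iw_i(\sigma,\omega_i)\,\pi(d\sigma)$ have finite mean. Suppose that $w_i(\sigma,\cdot)\ge\kappa^{-1}Ew_i(\sigma,\omega_i)>0$ for all $i$ and $\sigma$, with $\kappa\ge2$. After normalizing the weights and tilting $\pi$, the ratio $W=Z/EZ$ is of the form $\nu/g$ under Condition \ref{c1}. Theorem \ref{t1}, and Theorem \ref{t2} with $Q=\nu$, give
\[
\var(\log Z)\le2\kappa(\log EZ-E\log Z)\le2\kappa^2E(W\log W).
\]
These are counterparts, for arbitrary independent disorder with weights bounded below in this way, of bounds that follow from Chen (2023) for Gaussian disorder.

\section{Discussions}\label{sec6}
Under Conditions \ref{c1}--\ref{c3}, two numbers control the sampling error of the log-marginal likelihood: the divergence $K$ that it estimates and the contrast $\kappa$. The regret of the Bayesian principle depends in addition on the number of candidates, and Theorem \ref{t4} identifies its worst-case constant when $1\ll\log M\ll\bar K$.

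Our results concern the exact marginal likelihood. Transferring them to BIC or its generalizations requires a separate bound on the error of the Laplace approximation. The optimality is in the worst case over lists of candidates, and a particular list may admit a better rule. Condition \ref{c1} excludes logistic regression with an untruncated Gaussian prior. Theorem \ref{t4} shows that a bound uniform over all priors must deteriorate as $\kappa\to\infty$, but special priors may behave better. We have not treated unbounded non-Gaussian errors in the linear model, or unbounded non-Poisson counts in the Poisson model. If the inequalities in Condition \ref{c1} or \ref{c3} hold with a constant below two, our theorems apply with $\kappa=2$, and we have not determined the best factor in that range.

\appendix

\section{Proofs}\label{secA}
The proof of Theorem \ref{t5}, given last, does not use the other theorems.

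\subsection{Proof of Theorems \ref{t1} and \ref{t2}}\label{secA.1}
For $-1<t<1/(\kappa-1)$ put $u=\kappa t/(1+t)$. Then $u$ has the sign of $t$ and ranges over $(-\infty,1)$. At $\gamma=1+t$ the weight in Theorem \ref{t5} equals $1-u$. Comparing $\gamma=1+t$ with $\gamma=1$ gives, for either sign of $t$,
\begin{equation}\label{mgf2}
\log Ee^{tL}=tD_{1+t}\le\frac{tK}{1-u}=tK+\frac{\kappa Kt^2}{1-(\kappa-1)t}.
\end{equation}
This is (\ref{mgf}). The variance bound follows from the second-order terms at $t=0$.

Since $L$ has exponential moments of both signs, it is integrable under every $Q$ with $I=I(Q;G)<\infty$. The Gibbs variational formula gives
\[
\log Ee^{tL}=\sup_Q\{tE_QL-I\}=\sup_Q\{tK(Q)-(1+t)I\}.
\]
For $t\ne0$, inequality (\ref{mgf2}) therefore says that
\[
t\left\{K(Q)-\frac K{1-u}-\frac{\kappa I}u\right\}\le0\quad\text{for all such }Q.
\]
The infimum of $K/(1-u)+\kappa I/u$ over $0<u<1$ is $\{K^{1/2}+(\kappa I)^{1/2}\}^2$. Its supremum over $u<0$ is $\{K^{1/2}-(\kappa I)^{1/2}\}_+^2$. This proves (\ref{tri}), and shows that (\ref{mgf}) and (\ref{tri}) are equivalent.

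Finally, (\ref{tri}) implies
\[
K-2(\kappa KI)^{1/2}-I\le E_QL\le K+2(\kappa KI)^{1/2}+(\kappa-1)I.
\]
Suppose that one of the events in Theorem \ref{t1} had probability above $e^{-x}$. Conditioning $G$ on it would give a $Q$ with $I<x$ that violates this display.

\subsection{Proof of Theorem \ref{t3}}\label{secA.2}
For a), suppose that the event has probability $e^{-I}>0$, and let $Q$ be $G$ conditioned on it. Then $I(Q;G)=I$. Since $L_2\le L_1$ on the event, $K_2(Q)\le K_1(Q)$. Theorem \ref{t2} gives
\[
K_2^{1/2}-(\kappa I)^{1/2}\le K_1^{1/2}+(\kappa I)^{1/2},
\]
which is the claim.

For b), consider the indices with $w_m=P(\mh=m)>0$, and let $Q_m$ be $G$ conditioned on $\{\mh=m\}$. Put $\mathcal H=\sum_mw_m\log(1/w_m)$. Theorem \ref{t2} gives $K_m^{1/2}\le K_m(Q_m)^{1/2}+\{\kappa\log(1/w_m)\}^{1/2}$. Minkowski's inequality with weights $w_m$ then yields
\[
(EK_{\mh})^{1/2}\le(EL_{\mh}+\mathcal H)^{1/2}+(\kappa\mathcal H)^{1/2}.
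\]
We have $\mathcal H\le\log M$ and $\mathcal H\le E\log(1/\alpha_{\mh})$. By (\ref{bayes}), $L_{\mh}+\log(1/\alpha_{\mh})\le L_m+\log(1/\alpha_m)$ for every $m$. Taking expectations completes the proof.

\subsection{Proof of Theorem \ref{t4}}\label{secA.3}
The following lemma is proved in Appendix \ref{secB}.

\begin{lemma}\label{l1}
Fix one of the classes in Theorem \ref{t4} and numbers $0<b<a$. There are distributions $G^0,G^b,G^a$ of a finite response vector, and two models with identity design matrix and marginal distributions $\nu$ and $G^0$, such that the following hold. Both models satisfy the condition of the class when the truth is $G^0$ or $G^b$. Moreover,
\begin{gather}
I(G^a;\nu)<2\kappa,\qquad I(G^0;\nu)>\kappa a^2/2-1,\label{b1}\\
I(G^a;G^u)<(a-u+1)^2/2\quad\text{for }u\in\{0,b\},\label{b2}\\
G^b\left\{\log(dG^b/dG^0)\ge b^2/2+b^{3/2}\right\}<1/b.\label{b3}
\end{gather}
\end{lemma}

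Suppose that (\ref{tri}) holds throughout the class with $\kappa'$ in place of $\kappa$. Taking the truth $G^0$ and $Q=G^a$ gives, for large $a$,
\[
(\kappa a^2/2-1)^{1/2}\le(2\kappa)^{1/2}+(\kappa'/2)^{1/2}(a+1).
\]
Letting $a\to\infty$ shows that $\kappa'\ge\kappa$. This proves a).

For b) we hide one perturbed block among $M$, a standard device in lower bounds for selection rules; compare Juditsky, Rigollet and Tsybakov (2008). Define $b$ and $a$ by
\[
b^2/2+b^{3/2}=\log M-\log\log M,\qquad a=b-3+(2\bar K/\kappa)^{1/2}.
\]
Then $b\sim(2\log M)^{1/2}$, and $a>b$ because $\bar K\ge5\kappa$. The sample consists of $M$ independent blocks from Lemma \ref{l1}. Under the $j$th true distribution $P_j$, block $j$ follows $G^b$ and the others follow $G^0$. Model $m$ has independent priors for the blocks, giving marginal distribution $\nu$ to block $m$ and $G^0$ to the others. The condition of the class is preserved under such products.

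Under $P_j$ we have $K_j=I(G^b;\nu)$. Theorem \ref{t2} with truth $G^b$ and $Q=G^a$ gives
\[
K_j\le\left\{(2\kappa)^{1/2}+(\kappa/2)^{1/2}(a-b+1)\right\}^2=\kappa(a-b+3)^2/2=\bar K.
\]
For $m\ne j$ we have $K_m=I(G^b;G^0)+I(G^0;\nu)>\kappa a^2/2-1$. Hence
\begin{equation}\label{gap}
K_m-K_j\ge(2\kappa\bar K)^{1/2}(b-3)-1=\{2-o(1)\}(\kappa\bar K\log M)^{1/2}.
\end{equation}
Let $P_0$ give all blocks the distribution $G^0$. Splitting according to whether $dP_j/dP_0\ge M/\log M$ and using (\ref{b3}), we see that any rule satisfies
\[
P_j(\mh=j)\le\frac1b+\frac M{\log M}P_0(\mh=j).
\]
The average of the right-hand side over $j$ is $1/b+1/\log M$. So for some $j$ the rule incurs the gap (\ref{gap}) with probability $1-o(1)$, which proves b).

\subsection{Proof of Theorem \ref{t5}}\label{secA.4}
For a probability measure $\mu$ and a positive function $h$, write
\[
\Ent_\mu(h)=\int h\log h\,d\mu-\left(\int h\,d\mu\right)\log\int h\,d\mu.
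\]
Let $\Psi(r)=r-1-\log r$ for $r>1$, and $\Psi(r)=0$ for $0<r\le1$. This function is convex and nondecreasing. We need bounds on entropy in both directions. The upper bound below is a variant of the symmetrized modified logarithmic Sobolev inequality in Boucheron, Lugosi and Massart (2013, Chapter 6).

\begin{lemma}\label{l2}
If $h$ lies between two positive constants, then
\[
\iint h(x)\Psi\left\{\frac{h(y)}{h(x)}\right\}\le\Ent_\mu(h)\le\iint_{h(x)<h(y)}\left\{h(y)\log\frac{h(y)}{h(x)}-h(y)+h(x)\right\},
\]
where both integrals are with respect to $\mu(dx)\mu(dy)$.
\end{lemma}

\noindent\emph{Proof.} The function $e(t)=\Ent_\mu(h\wedge t)$ is Lipschitz. It vanishes for small $t>0$ and equals $\Ent_\mu(h)$ for large $t$. For almost every $t$,
\[
e'(t)=\mu(h>t)\left[-\log\int\min(h/t,1)\,d\mu\right].
\]
The bracket is at least $\int(1-h/t)_+\,d\mu$, because $-\log z\ge1-z$. It is at most $\int\{\log(t/h)\}_+\,d\mu$ by Jensen's inequality. Now integrate in $t$ and use Fubini's theorem. A pair with $h(x)<h(y)$ contributes $\int_{h(x)}^{h(y)}\{1-h(x)/t\}\,dt$ to the lower bound and $\int_{h(x)}^{h(y)}\log\{t/h(x)\}\,dt$ to the upper bound. These are the two integrands in the lemma. \hfill$\square$

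\medskip
We prove the theorem in four steps. To allow truncation, we let $\pi$ have any total mass in $(0,1]$. Put $Z=\nu/p=e^{-L}$ and $s=1-\gamma$.

\medskip
\noindent 1) \emph{Reduction to an entropy inequality.} This step is a version of the Herbst argument. For $s\ne0$ let $\psi(s)=\log EZ^s$ and $dQ=Z^se^{-\psi(s)}dG$, and set
\[
I=I(Q;G)=s\psi'(s)-\psi(s),\qquad J=I-E_Q\log Z=I-\psi'(s).
\]
In each case below, $\psi$ is finite on the open interval of values of $s$ under consideration. It is therefore smooth there, and $D_\gamma=-\psi(s)/s$ is continuous at $\gamma=1$. Direct calculation gives
\[
D_\gamma'=I/s^2,\qquad D_\gamma=J+\gamma(1-\gamma)D_\gamma',
\]
where the prime on $D_\gamma$ denotes differentiation in $\gamma$. We shall show that
\begin{equation}\label{key}
\kappa J\ge(\gamma/s)^2I.
\end{equation}
It follows that $\kappa D_\gamma\ge\gamma^2(\kappa/\gamma-\kappa+1)D_\gamma'$. This says that the function in Theorem \ref{t5} has a nonpositive derivative at every $\gamma\ne1$, as required.

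We also note that the conclusion is preserved under increasing limits $Z_j\uparrow Z$ with $EZ\le1$. Indeed, $Z_j^s$ is dominated by $Z^s$ for $0<s<1$ and by $Z_1^s$ for $s<0$, while $\log Z_1\le\log Z_j\le Z$. So each $D_\gamma$ converges to a finite limit.

\medskip
\noindent 2) \emph{Proof under Condition \ref{c1}.} Let $G_i$ be the distribution of $Y_i$ and $\phi_i(\beta,y)=f_i(y,\beta)/p_i(y)$. We use only that $\phi_i\ge1/\kappa$ and $\int\phi_i\,dG_i\le1$. Both properties survive truncation of $\phi_i$ at a level above one, so by step 1 we may assume that the $\phi_i$ are bounded. All densities below then lie between positive constants. Since $\kappa\ge2$, we have $-1<s<1$.

Define a joint distribution of $(\beta,\bY)$ by
\[
\QQ(d\beta,d\by)=e^{-\psi(s)}Z(\by)^{s-1}\prod_i\phi_i(\beta,y_i)\ \pi(d\beta)\,G(d\by).
\]
Under $\QQ$, the vector $\bY$ has distribution $Q$, and $\beta$ given $\bY$ follows the ordinary posterior. Let $h_0$ be the density of $\beta$ with respect to $\pi$. Write the conditional density of $Y_i$ given $(\beta,Y_1,\cdots,Y_{i-1})$, with respect to $G_i$, as $\phi_ih_i$. Then $h_0h_1\cdots h_n=e^{-\psi(s)}Z^{s-1}$. Also $E_\QQ\log h_0\ge0$, because $\pi$ has mass at most one. Thus
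\begin{equation}\label{chain}
J\ge\sum_{i=1}^nE_\QQ\log h_i,\qquad I=\sum_{i=1}^nE_Q\,\Ent_{G_i}(q_i),
\end{equation}
where $q_i$ is the conditional density of $Y_i$ given $Y_1,\cdots,Y_{i-1}$ under $Q$, with respect to $G_i$.

We compare the two sums term by term. Fix $i$ and the values of $Y_1,\cdots,Y_{i-1}$. All expectations are now conditional on these values, and $\langle\cdot\rangle$ denotes the conditional average over $\beta$ under $\QQ$. We drop the index $i$ from $\phi_i,h_i,q_i$ and display only their $i$th response argument. In particular $q(y)=\langle\phi(y)h(y)\rangle$.

Let $\bY^x$ be $\bY$ with its $i$th coordinate replaced by $x$, and put $U=Z(\bY^x)/Z(\bY)$. The posterior mean of $\phi(x)/\phi(Y_i)$ is $U$. Hence
\[
\langle\phi(x)h(y)\rangle=q(y)\,E_\QQ\{\phi(x)/\phi(y)\mid Y_i=y\}=q(y)\,E_Q(U\mid Y_i=y).
\]
As $G$ is a product measure, $q(y)$ is proportional to the integral of $Z^s$ over the coordinates after the $i$th. This gives $E_Q(U^s\mid Y_i=y)=q(x)/q(y)$. Since $s<1$, the power mean inequality now yields
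\begin{equation}\label{cross}
\langle\phi(x)h(y)\rangle\ge q(y)\left\{\frac{q(x)}{q(y)}\right\}^{1/s}=q(x)R(x,y),\qquad R(x,y)=\left\{\frac{q(x)}{q(y)}\right\}^{\gamma/s}.
\end{equation}
The weights $\phi(x)h(x)/q(x)$ average to one over $\beta$. By (\ref{cross}), the monotonicity of $\Psi$ and Jensen's inequality,
\[
q(x)\Psi\{R(x,y)\}\le\left\langle\phi(x)h(x)\Psi\left\{\frac{h(y)}{h(x)}\right\}\right\rangle
\le\kappa\left\langle\phi(x)\phi(y)h(x)\Psi\left\{\frac{h(y)}{h(x)}\right\}\right\rangle,
\]
where the last step uses $\kappa\phi(y)\ge1$.

For fixed $\beta$ let $m=\int\phi\,dG_i\le1$ and $d\mu=\phi\,dG_i/m$. Since $\int\phi h\,dG_i=1$,
\[
\int\phi h\log h\,dG_i=m\,\Ent_\mu(h)+\log(1/m)\ge m^2\,\Ent_\mu(h).
\]
Integrate the preceding bound on $q(x)\Psi\{R(x,y)\}$ and apply the lower bound of Lemma \ref{l2} to $\mu$. We obtain
\begin{equation}\label{half1}
\iint q(x)\Psi\{R(x,y)\}\,G_i(dx)G_i(dy)\le\kappa\left\langle\int\phi h\log h\,dG_i\right\rangle.
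\end{equation}

Next apply the upper bound of Lemma \ref{l2} to $q$ and $G_i$. Order each pair with $q(x)\ne q(y)$ so that $z=\log R(x,y)>0$, and put $c=|s|/\gamma$. If $s>0$, then $q(y)=q(x)e^{-cz}$, and the integrand in the lemma is
\[
q(x)(cz-1+e^{-cz})\le q(x)c^2z^2/2\le c^2q(x)\Psi(e^z).
\]
If $s<0$, then $q(y)=q(x)e^{cz}$ and $c\le1/2$. The integrand is
\[
q(x)(cze^{cz}-e^{cz}+1)=q(x)\sum_{j\ge2}\frac{(j-1)c^jz^j}{j!}\le c^2q(x)\Psi(e^z),
\]
because $(j-1)c^{j-2}\le1$. In both cases,
\begin{equation}\label{half2}
(\gamma/s)^2\,\Ent_{G_i}(q)\le\iint q(x)\Psi\{R(x,y)\}\,G_i(dx)G_i(dy).
\end{equation}
Combine (\ref{half1}) and (\ref{half2}), average over $Y_1,\cdots,Y_{i-1}$, and sum over $i$. By (\ref{chain}), this gives (\ref{key}).

\medskip
\noindent 3) \emph{Proof under Condition \ref{c3}.} By step 1 we may restrict $\pi$ to a set on which the $\lambda_i$ are bounded. Replace $Y_i$ by $\ell$ independent binary responses, with success probability $\mu_i/\ell$ under the truth and $\lambda_i(\beta)/\ell$ under the working model. For large $\ell$ these satisfy Condition \ref{c1} with the same $\kappa$, the reference being their true density. Their likelihood ratio depends only on the totals $y_i$:
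\[
Z^{(\ell)}(\by)=\int\prod_i\left(\frac{\lambda_i}{\mu_i}\right)^{y_i}\left(\frac{\ell-\lambda_i}{\ell-\mu_i}\right)^{\ell-y_i}\pi(d\beta).
\]
It converges pointwise to $Z(\by)$, and $|\log Z^{(\ell)}(\by)|\le C(1+\sum_iy_i)$ with $C$ independent of $\ell$. The binomial probabilities converge to the Poisson ones and are at most $\mu_i^{y_i}/y_i!$. By dominated convergence each $D_\gamma$ converges, so the result follows from step 2.

\medskip
\noindent 4) \emph{Proof under Condition \ref{c2}.} Like Chen (2023), we use a representation by Brownian motion with drift. By sufficiency, $Z$ is the ratio of the marginal and true densities of $\bB^{-1/2}(\bT-E\bT)$. We work with this vector, whose true distribution is $N(0,I_d)$. Its working covariance matrix $\bB^{-1/2}\bA\bB^{-1/2}$ is at least $I_d/\kappa$. Its marginal distribution is therefore a mixture of the distributions $N(\theta,I_d/\kappa)$. By step 1 we may assume that the mixing measure has bounded support and mass at most one. Then
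\begin{equation}\label{semi}
\log Z(y)+(\kappa-1)\|y\|^2/2\quad\text{is smooth and convex, with bounded gradient.}
\end{equation}
In particular, for $-1/(\kappa-1)<s<1$, the value $\psi(s)$ is finite and $Q$ has Gaussian tails.

Let $W$ be the co-ordinate process on $[0,1]$, and let $\QQ$ have density $e^{-\psi(s)}Z(W_1)^s$ with respect to Wiener measure. We use two consequences of Girsanov's theorem, which go back to F\"ollmer; see Lehec (2013). First, under $\QQ$ we have $W_t=B_t+\int_0^tu_r\,dr$ for a Brownian motion $B$, where
\[
u_t=sE_\QQ\{\nabla\log Z(W_1)\mid W_r,\ r\le t\},\qquad I=\frac12E_\QQ\int_0^1\|u_t\|^2dt.
\]
Second, for any adapted square integrable drift $v$, the distribution $Q'$ of $B_1+\int_0^1v_t\,dt$ satisfies $I\{Q';N(0,I_d)\}\le\frac12E_\QQ\int_0^1\|v_t\|^2dt$.

Put $V=\int_0^1u_t\,dt$, and take $v=(1+\lambda)u$ for a real number $\lambda$. Since $EZ\le1$, the second fact and the Gibbs variational formula give
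\[
E_\QQ\log Z(W_1+\lambda V)\le(1+\lambda)^2I.
\]
The first fact gives $E_\QQ\{V^T\nabla\log Z(W_1)\}=2I/s$ and $E_\QQ\|V\|^2\le2I$. By (\ref{semi}), therefore,
\[
E_\QQ\log Z(W_1+\lambda V)\ge E_Q\log Z+2\lambda I/s-(\kappa-1)\lambda^2I.
\]
The last two displays imply $J\ge(2\lambda\gamma/s-\kappa\lambda^2)I$. The choice $\lambda=\gamma/(\kappa s)$ gives (\ref{key}) and completes the proof.

\section{Least favourable blocks in three GLMs}\label{secB}
We prove Lemma \ref{l1} for each class in turn.

\subsection{Linear regression}\label{secB.1}
Take one response, $\tau=1$ and $G^u=N(u\kappa^{1/2},\kappa)$. A point prior gives $\nu=N(a\kappa^{1/2},1)$, and the prior $N(0,\kappa-1)$ gives the marginal distribution $G^0$. We have
\[
I(G^u;\nu)=\frac{\kappa(a-u)^2}2+\frac{\kappa-1-\log\kappa}2,\qquad I(G^a;G^u)=\frac{(a-u)^2}2.
\]
This proves (\ref{b1}) and (\ref{b2}). Under $G^b$, the variable $\log(dG^b/dG^0)$ is $N(b^2/2,b^2)$. By symmetry and Chebyshev's inequality, the probability in (\ref{b3}) is at most $1/(2b)$.

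\subsection{Poisson regression}\label{secB.2}
We construct a Poisson mixture that behaves, on typical samples, as if part of the total count were capped. The construction uses the limited independence of random polynomials (Joffe, 1974).

Let $\lambda$ be large and such that $k=(1-1/\kappa)\lambda-a\lambda^{1/2}$ is a positive integer. Put $\lambda_u=\lambda-u\lambda^{1/2}$ for $0\le u\le a$, so that $\lambda_a=k+\lambda/\kappa$. Let $q>k$ be a prime, and index the responses by the cells $(x,z)\in\mathbb F_q^2$. Under $G^u$ they are independent Poisson variables with mean $\lambda_u/q^2$. A point prior gives the marginal distribution $G^0$. For the other model, draw $\theta$ uniformly from the polynomials over $\mathbb F_q$ of degree less than $k$, and give cell $(x,z)$ the mean
\[
\frac\lambda{\kappa q^2}+\frac kq\,1\{z=\theta(x)\}.
\]
Both models satisfy Condition \ref{c3} under every $G^u$.

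Under $G^u$ the data can be viewed as $N$ independent uniform points $(x_l,z_l)$, where $N$ is Poisson with mean $\lambda_u$. The working means sum to $\lambda_a$. With $r=k/\lambda_a$ we therefore have
\[
\frac{d\nu}{dG^a}=E_\theta\prod_{l=1}^N\left[1-r+rq\,1\{z_l=\theta(x_l)\}\right].
\]
Call the points generic if their first coordinates are distinct and no $k+1$ of them lie on the graph of a polynomial of degree less than $k$. By interpolation, any given $j\le k$ of a generic set of points lie on the graph of $\theta$ with probability exactly $q^{-j}$. Expanding the product shows that, for generic points,
\[
\frac{d\nu}{dG^a}=\chi(N),\qquad\chi(N)=P\{\mathrm{Bin}(N,r)\le k\}.
\]
Given $N$, the points fail to be generic with probability at most $\{\binom N2+\binom N{k+1}\}/q\le2^{N+1}/q$. In all cases, both $d\nu/dG^a$ and $\chi(N)$ lie between $(1-r)^N$ and $q^N$. Hence, as $q\to\infty$,
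\[
I(G^u;\nu)\longrightarrow K^u:=I(G^u;G^a)-E_{G^u}\log\chi(N).
\]
The limit does not depend on $q$, because $N$ is sufficient for the family $\{G^u\}$.

We first bound $K^a$ from above. A binomial variable whose mean is at most the integer $k$ is at most $k$ with probability at least $1/2$ (Kaas and Buhrman, 1980). Thus $\chi(N)\ge1/2$ when $Nr\le k$. When $Nr>k$, apply the same fact to $\mathrm{Bin}(N,k/N)$. The data processing inequality and the $\chi^2$ bound on the divergence of Bernoulli distributions give
\[
-\frac12\log\chi(N)-\log2\le I\{\mathrm{Bin}(N,k/N);\mathrm{Bin}(N,r)\}\le\frac{(Nr-k)^2}{Nr(1-r)}\le\frac{(Nr-k)^2}{k(1-r)}.
\]
Now $E_{G^a}(Nr-k)^2=rk$ and $r/(1-r)\le\kappa-1$. It follows that $K^a\le2\log2+2(\kappa-1)<2\kappa$.

Next we bound $K^0$ from below. Let $N_1$ and $N_2$ be independent Poisson variables with means $k$ and $\lambda/\kappa$. Then $G^a(N=j)\chi(j)=P(N_1+N_2=j,\ N_1\le k)$. By Jensen's inequality, for $t\ge0$,
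\[
K^0\ge t\lambda-\log E\left[e^{t(N_1+N_2)}1\{N_1\le k\}\right]\ge t(\lambda-k)-\frac\lambda\kappa(e^t-1).
\]
With $t=\kappa a\lambda^{-1/2}$, the right-hand side tends to $\kappa a^2/2$ as $\lambda\to\infty$.

Finally, as $\lambda\to\infty$,
\[
I(G^a;G^u)=\lambda_a\log(\lambda_a/\lambda_u)-\lambda_a+\lambda_u\longrightarrow(a-u)^2/2.
\]
Under $G^b$, the variable $\log(dG^b/dG^0)=N\log(1-b\lambda^{-1/2})+b\lambda^{1/2}$ converges in distribution to $N(b^2/2,b^2)$. Choosing first $\lambda$ and then $q$ sufficiently large gives (\ref{b1})--(\ref{b3}).

\subsection{Logistic regression}\label{secB.3}
Fix the Poisson block just constructed, and split each count into $\ell$ binary responses as in step 3 of Appendix \ref{secA.4}. For large $\ell$, all success probabilities lie in $(0,1)$. The two models are then logistic regressions with identity design matrix, and they satisfy Condition \ref{c1} with $p=g$. By the dominated convergence argument in that step, the divergences in (\ref{b1}) and (\ref{b2}) converge to their Poisson values. The log-likelihood ratio in (\ref{b3}) converges in distribution, and the event in (\ref{b3}) is defined by a closed half-line. The strict inequalities (\ref{b1})--(\ref{b3}) therefore hold for all large $\ell$.

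\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Bhattacharya, A. and Pati, D. (2020) Nonasymptotic Laplace approximation under model misspecification. arXiv:2005.07844.
\item Boucheron, S., Lugosi, G. and Massart, P. (2013) \emph{Concentration Inequalities}. Oxford University Press.
\item Chatterjee, D., Maitra, T. and Bhattacharya, S. (2017) A short note on almost sure convergence of Bayes factors in the general set-up. arXiv:1703.04956.
\item Chen, W.-K. (2023) A Gaussian convexity for logarithmic moment generating functions with applications in spin glasses. arXiv:2311.08351.
\item Clarke, B. S. and Barron, A. R. (1990) Information-theoretic asymptotics of Bayes methods. \emph{IEEE Trans. Inform. Theory}, \textbf{36}, 453--471.
\item Cosco, C., Nakajima, S. and Zeitouni, O. (2026) Maximum of the two-dimensional directed polymer in the critical window. arXiv:2610.41989.
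\item Demirkaya, E., Feng, Y., Basu, P. and Lv, J. (2022) Large-scale model selection in misspecified generalized linear models. \emph{Biometrika}, \textbf{109}, 123--136.
\item van Erven, T. and Harremo\"es, P. (2014) R\'enyi divergence and Kullback--Leibler divergence. \emph{IEEE Trans. Inform. Theory}, \textbf{60}, 3797--3820.
\item Ghosal, S., Lember, J. and van der Vaart, A. (2008) Nonparametric Bayesian model selection and averaging. \emph{Electron. J. Statist.}, \textbf{2}, 63--89.
\item Joffe, A. (1974) On a set of almost deterministic $k$-independent random variables. \emph{Ann. Probab.}, \textbf{2}, 161--162.
\item Juditsky, A., Rigollet, P. and Tsybakov, A. B. (2008) Learning by mirror averaging. \emph{Ann. Statist.}, \textbf{36}, 2183--2206.
\item Kaas, R. and Buhrman, J. M. (1980) Mean, median and mode in binomial distributions. \emph{Statist. Neerland.}, \textbf{34}, 13--18.
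\item Lehec, J. (2013) Representation formula for the entropy and functional inequalities. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, \textbf{49}, 885--899.
\item Lv, J. and Liu, J. S. (2014) Model selection principles in misspecified models. \emph{J. R. Statist. Soc.} B, \textbf{76}, 141--167. arXiv:1005.5483.
\item Mossel, E., Oleszkiewicz, K. and Sen, A. (2013) On reverse hypercontractivity. \emph{Geom. Funct. Anal.}, \textbf{23}, 1062--1097.
\item Paouris, G. and Valettas, P. (2018) A Gaussian small deviation inequality for convex functions. \emph{Ann. Probab.}, \textbf{46}, 1441--1454.
\item Schertzer, A. (2026) The order of free energy fluctuations in the critical Sherrington--Kirkpatrick model revisited. arXiv:2606.21360.
\item Schwarz, G. (1978) Estimating the dimension of a model. \emph{Ann. Statist.}, \textbf{6}, 461--464.
\item Yang, Y. and Barron, A. R. (1998) An asymptotic property of model selection criteria. \emph{IEEE Trans. Inform. Theory}, \textbf{44}, 95--116.
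\item Yang, Y. and Pati, D. (2017) Bayesian model selection consistency and oracle inequality with intractable marginal likelihood. arXiv:1701.00311.
\end{list}

\end{document}
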